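# GRAPH PARTITIONING AND THE QUALITY OF LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheeger inequalities are proved for all local minimizers of several continuous partitioning programs. Edge weights are nonnegative, and size constraints are met approximately. Suppose that a graph has a bisection cutting a fraction $\varepsilon$ of the edge weight. For an explicit diagonal depending on $\varepsilon$, every local minimizer of the quadratic program of Hager and Krylyuk has a threshold cut with a fixed fraction of the vertices on each side and a fraction $O(\sqrt\varepsilon)$ of the weight. For unweighted planar graphs of bounded degree, a suitable diagonal gives $O(\sqrt n)$ edges. The dependence on the diagonal is sharp. For hypergraphs with edges of size at most $r$, every local minimizer of a second quadratic program yields a $1/3$–$2/3$ cut with a fraction $O(\sqrt{\varepsilon\log r})$ of the weight. For partitions of a connected graph into sets of size at most $n/k$, with any fixed relative excess in size allowed, a smooth nonquadratic program gives the corresponding bound $O(\sqrt{\varepsilon\log k})$.

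**Key words.** graph partitioning, quadratic programming, local minimizers, Cheeger inequality, Fiedler vector, edge separators, vertex separators, hypergraphs

**AMS subject classifications.** 90C35, 90C26, 90C20, 05C50

## 1. Introduction.

This paper studies how good a partition can be obtained from an arbitrary local minimizer of a continuous partitioning program. Let $\mathbf A$ be the weight matrix of a graph with $n$ vertices, and let $\mathbf D$ be diagonal. For bisection, the program of Hager and Krylyuk [9] is

$$\text{minimize }\ (\mathbf 1-\mathbf x)^{\mathsf T}(\mathbf A+\mathbf D)\mathbf x\quad\text{subject to }\ \mathbf 0\le\mathbf x\le\mathbf 1,\ \ \mathbf 1^{\mathsf T}\mathbf x=n/2. \tag{1}$$

They show that for even $n$ and sufficiently large $\mathbf D$, some global minimizer is an optimal bisection. They also relate (1) to the Fiedler vector, and observe on a test graph that smaller diagonals lead a gradient method to better cuts. Their results do not bound the cut obtained from a local minimizer, which is what such a method can be expected to find.

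We prove such a bound by lowering the diagonal below the range where (1) is exact. We take

$$d_{ii}=\kappa-\delta_i, \tag{2}$$

where $\delta_i$ is the weighted degree of vertex $i$ and $\kappa>0$. Suppose that the weights are nonnegative with total $W$, and that some bisection has weight at most $\varepsilon W$. For $\kappa=36\varepsilon W/n$, *every* local minimizer of (1) has a threshold cut of weight $O(\sqrt\varepsilon)W$ with a fixed fraction of the vertices on each side. The Fiedler vector has no such guarantee: its sparse threshold cuts may be very unbalanced, and its balanced cuts may be poor [7], [21]. Under the small set expansion hypothesis, no polynomial time method improves the order $\sqrt\varepsilon$ for fixed small $\varepsilon$ [19].

The earlier work closest to ours falls into three groups:

(a) *Recursive spectral methods* obtain balance by removing one sparse set at a time and computing a new eigenvector after each removal [11], [21].

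(b) *Semidefinite relaxations* give the order $\sqrt\varepsilon$ for balanced cuts, even in nearly linear time [17]. They give the order $\sqrt{\varepsilon\log r}$ for vertex and hypergraph expansion [6], [14], and $\sqrt{\varepsilon\log k}$ for sets of size $n/k$ [18]. They also give small vertex separators in special graph classes [20], and approximation ratios that grow with $n$ [1], [3], [13].

(c) *Nonconvex continuous methods* include diffuse interface models [4], of which (1)–(2) is an instance, nonlinear eigenvector iterations [10], and formulations of the vertex separator problem [8]. The results there concern limits, descent, or exactness. In [2] the local minimizers of a continuous program are identified with those of a discrete search. Mei, Misiakiewicz, Montanari, and Oliveira [15] do bound every local optimum of a relaxation with unit vectors in $\mathbf R^d$. Their error bound is additive and of order $W/d$, so for fixed $d$ it does not tend to zero with $\varepsilon$.

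Our bounds have the same orders as the Cheeger bounds in (b). What is new is that they hold at every local minimizer, with no assumption on the starting point or on spectral gaps. We know of no earlier guarantee of this kind for the programs in (c). The price is that the formulations are no longer exact, and the sizes of the sets are controlled only approximately. We have not optimized the constants.

The paper is organized as follows. Section 2 treats (1), and shows that a point with the stated guarantee can be reached in at most $n$ descent steps. Section 3 shows that the dependence on $\kappa$ is sharp. Section 4 gives a quadratic program for hypergraphs and vertex separators. Section 5 treats partitions into many sets. No running time is claimed for finding local minimizers of the programs in the last two sections.

## 2. Two-set partitions.

Let $G$ have vertices $1,\dots,n$, where $n\ge2$, and weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$. We write $W=\sum_{i<j}a_{ij}$, $\delta_i=\sum_j a_{ij}$, and $\Delta=\max_i\delta_i$. The weight of the edges leaving a set $S$ is $\operatorname{cut}(S)$. For a family $\mathbf v=(v_1,\dots,v_n)$ of scalars or Euclidean vectors, define

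$$\mathcal E(\mathbf v)=\sum_{i<j}a_{ij}|v_i-v_j|^2,\qquad \|\mathbf v\|^2=\sum_i|v_i|^2 .$$

With the diagonal (2), the cost in (1) is

$$f(\mathbf x)=\mathcal E(\mathbf x)+\kappa\sum_i x_i(1-x_i). \tag{3}$$

The substitution $\mathbf z=2\mathbf x-\mathbf 1$ gives the equivalent program

$$\text{minimize }\ g(\mathbf z)=\mathcal E(\mathbf z)-\kappa\|\mathbf z\|^2\quad\text{subject to }\ \mathbf z\in\mathcal P, \tag{4}$$

where $\mathcal P=\{\mathbf z\in[-1,1]^n:\mathbf 1^{\mathsf T}\mathbf z=0\}$.

Let $\lambda_2$ be the second smallest eigenvalue of the Laplacian. For $\kappa<\lambda_2$, the only local minimizer of (4) is $\mathbf 0$. For $\kappa=\lambda_2$, the nonzero minimizers are the feasible Fiedler vectors. Our interest is in larger $\kappa$, where (4) is nonconvex.

Every local minimizer $\mathbf z$ has two properties:

(C1) $\mathcal E(\mathbf z)\le\kappa\|\mathbf z\|^2$.

(C2) $\mathcal E(\mathbf w)\ge\kappa\|\mathbf w\|^2$ whenever $\sum_i w_i=0$ and $w_i=0$ for each $i$ with $|z_i|=1$.

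Indeed, $\tau\mathbf z$ is feasible for $0\le\tau\le1$ and has cost $\tau^2g(\mathbf z)$, which gives (C1). For $\mathbf w$ as in (C2) and small $\tau$, the points $\mathbf z\pm\tau\mathbf w$ are feasible, and their average cost is $g(\mathbf z)+\tau^2g(\mathbf w)$. This gives (C2). Summing over coordinates extends (C2) to families of vectors.

By (C1), a nonzero local minimizer has a small Rayleigh quotient. The next theorem shows that its norm is at least a fixed fraction of the norm of any bounded competitor with a somewhat smaller quotient.

**Theorem 2.1.** *Let $\mathbf z\in\mathcal P$ satisfy* (C1) *and* (C2). *If $\mathbf v$ is any family of vectors such that*

$$|v_i|\le1\ \text{ for all }i,\qquad \sum_i v_i=0,\qquad \mathcal E(\mathbf v)\le\frac\kappa9\|\mathbf v\|^2,$$

*then $\|\mathbf z\|\ge\frac14\|\mathbf v\|$.*

*Proof.* Suppose that $\|\mathbf z\|<\frac14\|\mathbf v\|$. We construct a direction that violates (C2) by cutting off $\mathbf v$ near the active bounds.

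Since $\|\mathbf v\|\le\sqrt n$, we have $\sum_i|z_i|\le\sqrt n\,\|\mathbf z\|<n/4$. Define

$$\phi_i=1-|z_i|,\qquad c=\frac{\sum_i\phi_iv_i}{\sum_i\phi_i},\qquad w_i=\phi_i(v_i-c).$$

The $w_i$ sum to zero and vanish where $|z_i|=1$, so (C2) applies to $\mathbf w$. The numerator of $c$ equals $-\sum_i|z_i|v_i$, and the denominator exceeds $3n/4$. Hence $|c|\le1/3$, and $|v_i-c|\le4/3$ for every $i$.

Since the $v_i$ sum to zero, $\sum_i|v_i-c|^2\ge\|\mathbf v\|^2$. Writing $w_i=(v_i-c)-|z_i|(v_i-c)$, we obtain

$$\|\mathbf w\|\ge\|\mathbf v\|-\tfrac43\|\mathbf z\|>\tfrac23\|\mathbf v\|. \tag{5}$$

On the other hand,

$$w_i-w_j=\phi_i(v_i-v_j)+(\phi_i-\phi_j)(v_j-c),$$

so that $|w_i-w_j|\le|v_i-v_j|+\frac43|z_i-z_j|$. The triangle inequality and (C1) give

$$\mathcal E(\mathbf w)^{1/2}\le\mathcal E(\mathbf v)^{1/2}+\tfrac43\sqrt\kappa\,\|\mathbf z\|<\tfrac23\sqrt\kappa\,\|\mathbf v\|. \tag{6}$$

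Together, (5) and (6) contradict (C2). □

A *threshold set* of $\mathbf z$ is a set of the form $\{i:z_i>t\}$ or $\{i:z_i<t\}$. The following is the usual sweep argument [16], with the bound $|z_i|\le1$ used to keep the set large.

**Lemma 2.2.** *Let $\mathbf z\in\mathcal P$ be nonzero and satisfy* (C1), *and let $h=\min\{\Delta,\,16W/\|\mathbf z\|^2\}$. Then some threshold set $T$ satisfies*

$$\tfrac1{16}\|\mathbf z\|^2\le|T|\le n/2,\qquad \operatorname{cut}(T)\le4\sqrt{\kappa h}\,|T|.$$

*Proof.* Let $b$ be a median of the $z_i$. Since $\mathbf 1^{\mathsf T}\mathbf z=0$, we have $\|\mathbf z-b\mathbf 1\|\ge\|\mathbf z\|$. After negating $\mathbf z$ and $b$ if necessary, the vector with components $y_i=(z_i-b)_+$ satisfies $\|\mathbf y\|^2\ge\frac12\|\mathbf z\|^2$. It has at most $n/2$ nonzero components, each at most 2. Consequently,

$$\mathcal E(\mathbf y)\le\mathcal E(\mathbf z)\le2\kappa\|\mathbf y\|^2,\qquad \sum_i\delta_iy_i^2\le h\|\mathbf y\|^2 .$$

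Choose $t$ uniformly in $(0,4)$ and put $T=\{i:y_i^2>t\}$. Then $\mathbb E|T|=\frac14\|\mathbf y\|^2$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{cut}(T)=\tfrac14\sum_{i<j}a_{ij}|y_i^2-y_j^2|\le\tfrac14\Big(2\,\mathcal E(\mathbf y)\sum_i\delta_iy_i^2\Big)^{1/2}\le\tfrac12\sqrt{\kappa h}\,\|\mathbf y\|^2 .$$

The outcomes with $|T|\ge\frac18\|\mathbf y\|^2$ contribute at least $\frac18\|\mathbf y\|^2$ to $\mathbb E|T|$. For one of them, $\operatorname{cut}(T)/|T|\le4\sqrt{\kappa h}$. □

To apply these results, we introduce the standard semidefinite bound

$$\sigma=\min\Big\{\tfrac14\mathcal E(\mathbf v):\ |v_i|=1\text{ for all }i,\ \ \sum_i v_i=0\Big\}. \tag{7}$$

Taking $v_i=\pm1$ shows that $\sigma$ is at most the weight of any bisection. The problem (7) is used only in the analysis.

**Corollary 2.3.** *Let $\mathbf z$ be a local minimizer of* (4), *or any feasible point satisfying* (C1) *and* (C2).

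(a) *If a set $S$ has $0<|S|\le n/2$ and $\operatorname{cut}(S)\le\kappa|S|/18$, then some threshold set $T$ of $\mathbf z$ satisfies*

$$|S|/256\le|T|\le n/2,\qquad \operatorname{cut}(T)\le4\sqrt{\kappa\Delta}\,|T|.$$

(b) *If $\kappa\ge36\sigma/n$, then $\|\mathbf z\|^2\ge n/16$, and some threshold set $T$ of $\mathbf z$ satisfies*

$$n/256\le|T|\le n/2,\qquad \operatorname{cut}(T)\le32\sqrt{\kappa nW}. \tag{8}$$

*Proof.* For (a), let $v_i=1$ on $S$ and $v_i=-|S|/(n-|S|)$ elsewhere. Then $\|\mathbf v\|^2\ge|S|$ and

$$\frac{\mathcal E(\mathbf v)}{\|\mathbf v\|^2}=\frac{n\operatorname{cut}(S)}{|S|(n-|S|)}\le\frac\kappa9 .$$

Theorem 2.1 gives $\|\mathbf z\|^2\ge|S|/16$, and Lemma 2.2 applies.

For (b), apply Theorem 2.1 to a solution of (7). This gives $\|\mathbf z\|^2\ge n/16$, and hence $h\le256W/n$ in Lemma 2.2. □

Taking $\kappa=36\varepsilon W/n$ in (b) proves the bound stated in the introduction. Part (a) covers every scale of balance: a single local minimizer finds a sparse set whose size is within a constant factor of the largest sufficiently sparse set.

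Now let $G$ be planar with $n\ge5$. In proving their eigenvalue bound, Spielman and Teng [21] show that the vertices can be represented by caps on the unit sphere in $\mathbf R^3$ with the following properties: the interiors are disjoint, caps of adjacent vertices touch, and the centers $v_i$, which lie on the sphere, sum to zero. If $R_i$ is the Euclidean distance from $v_i$ to the rim of its cap, then the cap has area $\pi R_i^2$. Therefore

$$\sum_iR_i^2\le4. \tag{9}$$

**Corollary 2.4.** *Let $G$ be planar with unit weights and $n\ge5$. Then $\sigma\le2\Delta$. For $\kappa=72\Delta/n$, every local minimizer of* (1)–(2) *has a threshold set $T$ with $n/256\le|T|\le n/2$ and $\operatorname{cut}(T)=O(\sqrt{\Delta n})$.*

*Proof.* On each edge, $|v_i-v_j|^2\le2(R_i^2+R_j^2)$. By (9), $\mathcal E(\mathbf v)\le8\Delta$. Now use (8) with $W\le3n$. □

*Remark 2.1.* A point satisfying (C1) and (C2) can be found by an active set method. Start at $\mathbf z=\mathbf 0$. Testing (C2) amounts to testing one matrix for positive semidefiniteness. If the test fails, take a violating $\mathbf w$, choose its sign so that $\nabla g(\mathbf z)\mathbf w\le0$, and move along it until another component reaches a bound. The cost decreases, so (C1) continues to hold. No bound is released, so there are at most $n$ steps.

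*Remark 2.2.* It is not necessary to know $\sigma$. Start with any $\kappa_0>0$, and double $\kappa$ until the computed point has $\|\mathbf z\|^2\ge n/16$. At that stage $\kappa\le\max\{\kappa_0,72\sigma/n\}$, and (8) holds by Lemma 2.2.

## 3. An example.

For an unweighted graph of bounded degree, the bound in (8) has order $n\sqrt\kappa$. We now show that this order is attained.

Let $G_q$ be the product of a cycle and a path, each with $q$ vertices, where $q$ is even. This cylindrical grid is planar and has $n=q^2$ vertices. With unit weights, it has a bisection of weight $\sqrt n$.

**Proposition 3.1.** *Let $0<\kappa\le1$, let $\ell=\lceil\pi/\sqrt\kappa\,\rceil+2$, and let $q$ be a multiple of $2\ell$. For $G_q$, the program* (1)–(2) *has a local minimizer all of whose nonempty proper threshold sets cut at least $n\sqrt\kappa/7$ edges.*

*Proof.* First minimize (3) on a path with vertices $0,\dots,\ell$, subject only to $0\le y_i\le1$, $y_0=0$, and $y_\ell=1$. For a minimizer $\mathbf y$, let $b$ be the first index with $y_b=1$, and let $a$ be the last earlier index with $y_a=0$.

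If $b-a\ge2$, the components between $a$ and $b$ lie in $(0,1)$. The second-order condition in the direction $\sin(\pi(i-a)/(b-a))$, $a\le i\le b$, gives

$$\kappa\le4\sin^2\frac{\pi}{2(b-a)}.$$

Thus $b-a\le\pi/\sqrt\kappa\le\ell-2$, which is also true when $b-a=1$. Translate the segment $y_a,\dots,y_b$ so that it starts at index 1, with a zero before it and ones after it. All terms in (3) are nonnegative, so the cost does not increase. We may therefore assume that

$$y_0=y_1=0,\qquad y_{\ell-1}=y_\ell=1 .$$

Around each cycle of $G_q$, place the blocks $\mathbf y$ and $\mathbf 1-\mathbf y$ alternately, with consecutive blocks sharing an endpoint. Use the same pattern on all cycles. The resulting vector $\mathbf x$ has $\mathbf 1^{\mathsf T}\mathbf x=n/2$.

At a shared endpoint, the partial derivative of $f$ is $\kappa$ if the value is 0, and $-\kappa$ if the value is 1. Hence, for any point of $[0,1]^n$ sufficiently near $\mathbf x$, restoring the endpoint values does not increase the cost. Once they are restored, each block costs at least what it does at $\mathbf x$. The edges between cycles cost nothing at $\mathbf x$. It follows that $\mathbf x$ is a local minimizer.

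A nonempty proper threshold set separates the zeros from the ones, and so cuts an edge in each of the $n/\ell$ blocks. Finally, $\ell\le7/\sqrt\kappa$. □

On these graphs, once $\kappa\ge288/n$, the cut in (8) has order exactly $n\sqrt\kappa$ for the worst local minimizer. It grows from order $\sqrt n$ to order $n$ as the diagonal increases. This is a quantitative form of the effect observed in [9, section 4].

## 4. Hypergraphs and vertex separators.

In circuit layout, a net can join many components, which leads to hypergraphs. Let $V$ be a finite set of nodes. Each hyperedge $e\subset V$ has weight $a_e>0$ and at most $r$ nodes, where $r\ge2$. We put $W=\sum_ea_e>0$, and $\operatorname{cut}(T)$ is now the weight of the hyperedges that meet both $T$ and its complement. Balance is measured on a given subset $V_0\subset V$ with $n\ge2$ nodes.

Let $\sigma$ be the infimum of $\sum_ea_eR_e^2$ over vectors $v_i$, centers $c_e$, and radii $R_e$ such that

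$$|v_i-c_e|\le R_e\ \ (i\in e),\qquad |v_i|=1\ \ (i\in V_0),\qquad \sum_{i\in V_0}v_i=0. \tag{10}$$

For a graph with $V_0=V$, this agrees with (7). In general, $\sigma$ is at most the weight of any cut that bisects $V_0$.

The natural cost of a hyperedge is the squared range of the variables on it. That function has corners, at which the second-order argument of section 2 fails. We replace it by a piecewise quadratic function whose curvature is $O(\log r)$. This imitates the familiar replacement of the maximum norm by a $p$-norm with $p$ of order $\log r$. We also separate the variables $\mathbf u$ in the hyperedge costs from the bounded variables $\mathbf z$, which removes the need for a cutoff.

Given $\kappa>0$, define

$$p=\lceil\log_2r\rceil,\qquad \theta_l=1-\frac l{2p}\ \ (0\le l\le p),\qquad t_*=\sqrt{\kappa n/W}.$$

Our quadratic program has scalar variables $u_i$ for $i\in V$, $z_i$ for $i\in V_0$, and $b_e$, $t_e$, $s_{eil}$ for each $e$, $i\in e$, and $0\le l\le p$:

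$$\begin{aligned}&\text{minimize}&&\sum_ea_eQ_e+\kappa\sum_{i\in V_0}\Big(\tfrac14u_i^2-2u_iz_i+z_i^2\Big)\\&\text{subject to}&&\mathbf z\in\mathcal P,\qquad t_e\ge t_*,\qquad -\theta_lt_e\le s_{eil}\le\theta_lt_e,\end{aligned}\tag{11}$$

where

$$Q_e=t_e^2+\sum_{i\in e}\sum_{l=0}^p2^{-l}(u_i-b_e-s_{eil})^2 .$$

The constraints are linear, and the size is $O(|V|+p\sum_e|e|)$. The cost is a quadratic that is bounded below on a polyhedron, so a minimizer exists.

**Theorem 4.1.** *Suppose that $\kappa\ge36p\sigma/n$. For every local minimizer of* (11), *there is an interval $I$, possibly unbounded, such that $T=\{i\in V:u_i\in I\}$ satisfies*

$$n/3\le|T\cap V_0|\le2n/3,\qquad \operatorname{cut}(T)\le13\sqrt{\kappa nW}.$$

*In particular, if a cut of weight at most $\varepsilon W$ bisects $V_0$ and $\kappa=36p\varepsilon W/n$, then $\operatorname{cut}(T)\le78\sqrt{p\varepsilon}\,W$.*

*Proof.* We bound in turn the ranges of $\mathbf u$ on the hyperedges, the curvature of the cost, and the number of free components of $\mathbf z$.

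With $\mathbf z$ fixed, (11) is convex, so the remaining variables are globally optimal. Compare them with the choice $t_e=t_*$ and $u_i=b_e=s_{eil}=0$. Since $\frac14u_i^2-2u_iz_i\ge-4$, we obtain

$$\sum_ea_eQ_e\le Wt_*^2+4\kappa n=5\kappa n .$$

For $i\in e$, we have $|u_i-b_e|\le t_e+|u_i-b_e-s_{ei0}|\le\sqrt{2Q_e}$. Hence the ranges $\omega_e=\max_{i,j\in e}|u_i-u_j|$ satisfy

$$\sum_ea_e\omega_e^2\le40\kappa n. \tag{12}$$

Next, $s_{eil}$ is the projection of $u_i-b_e$ onto $[-\theta_lt_e,\theta_lt_e]$. Call $(e,i,l)$ *active* if $|u_i-b_e|\ge\theta_lt_e$, and let $n_{el}$ be the number of $i\in e$ for which it is active. Increasing $t_e$ and reoptimizing the $s_{eil}$ cannot lower the cost. Differentiating with respect to $t_e$ gives

$$t_e\ge\sum_{l=0}^p2^{-l}\theta_l\sum_{i\in e}\big(|u_i-b_e|-\theta_lt_e\big)_+ .$$

If $(e,i,l)$ is active and $l<p$, then the term with indices $i$ and $l+1$ is at least $2^{-l-1}\cdot\frac12\cdot t_e/(2p)$. Since $t_e>0$, it follows that $\sum_{l<p}2^{-l}n_{el}\le8p$. Also, $2^{-p}n_{ep}\le1$. Thus

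$$\sum_{l=0}^p2^{-l}n_{el}\le9p. \tag{13}$$

Let $\mathcal F=\{i\in V_0:|z_i|<1\}$. We claim that $|\mathcal F|\le2n/3$. Suppose otherwise, take any system satisfying (10), and let $\bar v$ be the mean of the $v_i$ over $\mathcal F$. Consider the following changes in the variables, one coordinate of the vectors at a time:

- $u_i$ changes by $v_i$, and $b_e$ changes by $c_e$;
- $s_{eil}$ changes by $v_i-c_e$ if $(e,i,l)$ is not active;
- $z_i$ changes by $v_i-\bar v$ if $i\in\mathcal F$;
- all other variables stay fixed.

Small multiples of this direction, of either sign, are feasible. The quadratic form in (11) is therefore nonnegative at the direction. Only active triples contribute to the terms $Q_e$. Summing over coordinates and using (13), we have

$$0\le9p\sum_ea_eR_e^2+\kappa\Big(\frac n4-\sum_{i\in\mathcal F}|v_i-\bar v|^2\Big). \tag{14}$$

By (10), $|\sum_{i\in\mathcal F}v_i|\le n-|\mathcal F|$. Consequently,

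$$\sum_{i\in\mathcal F}|v_i-\bar v|^2\ge|\mathcal F|-\frac{(n-|\mathcal F|)^2}{|\mathcal F|}>\frac n2 .$$

The middle expression does not depend on the system chosen. Taking the infimum in (14) gives $\kappa n/4<9p\sigma$, contrary to hypothesis. This proves the claim.

Finally, with the other variables fixed, $\mathbf z$ is the projection of $(u_i)_{i\in V_0}$ onto $\mathcal P$. Hence there is a scalar $\nu$ such that each $z_i$ is the projection of $u_i-\nu$ onto $[-1,1]$. Choose $\tau$ uniformly in $(\frac12,1)$, and divide $V$ into the three sets on which

$$u_i-\nu<-\tau,\qquad |u_i-\nu|\le\tau,\qquad u_i-\nu>\tau .$$

The middle set meets $V_0$ in a subset of $\mathcal F$. Since $\mathbf z\in\mathcal P$, each outer set contains at most $n/(1+\tau)$ nodes of $V_0$. Thus none of the three contains more than $2n/3$ nodes of $V_0$. Let $T$ be one that contains the most, so that $|T\cap V_0|\ge n/3$.

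A hyperedge $e$ meets more than one of the three sets with probability at most $2\omega_e$. By (12),

$$\mathbb E\operatorname{cut}(T)\le2\sum_ea_e\omega_e\le2\sqrt{40\kappa nW}<13\sqrt{\kappa nW}.$$

Some value of $\tau$ therefore gives the required set. □

Now let $G$ be an unweighted graph with $n$ vertices and maximum degree $\Delta\ge1$. Form a hypergraph whose nodes are the vertices and the edges of $G$, with $V_0$ the vertices. For each vertex $i$, introduce a hyperedge $e_i$ of weight 1 consisting of $i$ and the edges incident with $i$. Here $W=n$ and $p=\lceil\log_2(\Delta+1)\rceil$.

**Corollary 4.2.** *In each of the following cases, every local minimizer of* (11) *for this hypergraph yields a vertex set $C$ whose removal leaves no component with more than $2n/3$ vertices.*

(a) *If the removal of some $s\ge1$ vertices leaves no component with more than $n/2$ vertices, and $\kappa=36ps/n$, then $|C|\le78\sqrt{psn}$.*

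(b) *If $G$ is planar, $n\ge5$, and $\kappa=144p/n$, then $|C|\le156\sqrt{pn}$.*

*Proof.* Given $T$ from Theorem 4.1, let $C$ consist of those $i$ for which $e_i$ is cut. Adjacent vertices outside $C$ lie on the same side of $T$, since their hyperedges share a node. It remains to bound $\sigma$.

In (a), regard each component and each removed vertex as a group. No group has more than $n/2$ vertices, so the group sizes are the side lengths of a closed, possibly degenerate, polygon. The directions of its sides give unit vectors, constant on groups, that sum to zero. Give each edge the vector of an endpoint, choosing one that was not removed if possible. We can then take radius 1 for the removed vertices and radius 0 for the others. Hence $\sigma\le s$.

In (b), place each vertex at the center of its cap, and each edge at the point where the two caps touch. By (9), $\sigma\le4$. □

## 5. Multiset generalizations.

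On planar graphs, the standard recursion for separators turns approximate balance into exactly prescribed sizes.

**Corollary 5.1.** *Let $G$ be planar with unit weights, and let $m_1,\dots,m_k$ be positive integers with sum $n$. Recursive use of* (11), *with $\kappa=72\Delta/n'$ and any local minimizer on each subgraph with $n'$ vertices, yields a partition with sizes $m_1,\dots,m_k$ that cuts $O(\sqrt{\Delta kn})$ edges.*

*Proof.* Split down to single vertices. Subgraphs with no edges or fewer than five vertices are split as evenly as possible. By Theorem 4.1 and Corollary 2.4, splitting a set of size $n'$ cuts $O(\sqrt{\Delta n'})$ edges and leaves sets of size at most $2n'/3$.

List the vertices in the order of the leaves of the recursion, and divide the list into blocks of the prescribed sizes. An edge between blocks is cut by the split of a set that straddles a block boundary. The sets with sizes in $\big((\frac23)^{j+1}n,(\frac23)^jn\big]$ are disjoint, so at most $\min\{k,(\frac32)^{j+1}\}$ of them straddle a boundary. Multiplying by $O\big(\sqrt{\Delta n(2/3)^j}\big)$ and summing over $j$ gives the result. □

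For general graphs, the analogous recursion pays for each of its $O(\log k)$ levels. We conclude with a single program whose loss is only $\sqrt{\log k}$. It has vector variables, and it is smooth but not quadratic.

Let $G$ be connected, with the weights scaled so that each positive weight is at least 1. Let $m$ be a positive integer with $k=n/m\ge3$. Let $B$ be the least weight cut by a partition into sets of size at most $m$, so that $1\le B\le W$. Given $0<\eta\le1$, we now put

$$p=\lceil\eta^{-1}\log_2(7nW)\rceil,\qquad d=\lceil8\eta^{-1}p\ln k\rceil .$$

The program is the following unconstrained problem in $u_1,\dots,u_n\in\mathbf R^d$:

$$\text{minimize }\ \mathcal E(\mathbf u)+\frac1n\sum_{i=1}^n\rho_i^{\,p},\qquad \rho_i=\frac1{(1+\eta)m}\sum_{j=1}^ne^{-|u_i-u_j|^2}. \tag{15}$$

Its parameters do not involve $B$. A minimizer exists because $G$ is connected. Similar costs, with Laplacian attraction and Gaussian repulsion, are used in dimension reduction [5].

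**Theorem 5.2.** *Under these assumptions, every local minimizer of* (15) *satisfies*

$$\mathcal E(\mathbf u)\le8\eta^{-1}B\ln k\qquad\text{and}\qquad \rho_i\le1+\eta\ \text{ for all }i. \tag{16}$$

*It can be rounded to a random partition into sets of size at most $(1+\eta)^3m$ whose expected cut weight is at most*

$$16\,\eta^{-3/2}\sqrt{BW\ln k}.$$

*Proof.* Define

$$K_{ij}=e^{-|u_i-u_j|^2},\qquad \pi_{ij}=\frac{K_{ij}}{\sum_lK_{il}},\qquad S_i=\sum_j\pi_{ij}|u_i-u_j|^2,\qquad X=\frac pn\sum_i\rho_i^{\,p}.$$

The entropy of the probability vector $(\pi_{ij})_j$ is $S_i+\ln\sum_lK_{il}$, and it is at most $\ln n$. Hence $S_i\le\ln k+\ln(1/\rho_i)$. Stationarity under the scaling $\mathbf u\mapsto\tau\mathbf u$, together with $p\rho^p\ln(1/\rho)\le1$, gives

$$\mathcal E(\mathbf u)=\frac pn\sum_i\rho_i^{\,p}S_i\le X\ln k+1. \tag{17}$$

We next use the second-order condition. Fix a partition of weight $B$ into sets of size at most $m$, and give each set an independent standard Gaussian vector in $\mathbf R^d$. Move each $u_i$ along the vector of its set, and let primes denote derivatives along this motion. Then $\mathbb E\,\mathcal E''=4dB$.

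If $i$ and $j$ lie in the same set, $K_{ij}$ is constant. Otherwise their relative velocity $\gamma$ has covariance $2\mathbf I$, and

$$K_{ij}'=-2K_{ij}\langle u_i-u_j,\gamma\rangle,\qquad K_{ij}''=K_{ij}\big(4\langle u_i-u_j,\gamma\rangle^2-2|\gamma|^2\big).$$

Let $\beta_i$ be the sum of $\pi_{ij}$ over those $j$ outside the set containing $i$. Taking expectations, and using Jensen's inequality for the second estimate, we obtain

$$\mathbb E\,\frac{\rho_i''}{\rho_i}\le8S_i-4d\beta_i,\qquad \mathbb E\Big(\frac{\rho_i'}{\rho_i}\Big)^2\le8S_i .$$

It follows that $\mathbb E(\rho_i^{\,p})''\le p\rho_i^{\,p}(8pS_i-4d\beta_i)$. The second derivative of the cost is nonnegative, so the equality in (17) yields

$$\frac pn\sum_i\rho_i^{\,p}\beta_i\le B+\frac{2p}d\,\mathcal E(\mathbf u). \tag{18}$$

Each set has at most $m$ vertices, and so $\beta_i\ge1-1/((1+\eta)\rho_i)$. Since $\rho^{p-1}\le\rho^p+1/p$ for $\rho\ge0$, the left side of (18) is at least $(\eta X-1)/(1+\eta)$. By (17), the choice of $d$, and $\ln k\ge1$,

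$$\eta X\le1+2B+\frac{4p}d\,\mathcal E(\mathbf u)\le1+2B+\frac\eta2(X+1).$$

Thus $\eta X\le4B+3\le7B$, and (17) gives the first bound in (16). Moreover,

$$\rho_i^{\,p}\le nX/p\le7nW\le2^{\eta p}.$$

Hence $\rho_i\le2^\eta\le1+\eta$, which completes the proof of (16).

For the rounding we use correlated sampling, as in Kleinberg and Tardos [12]. Let $\varphi_i$ be the Gaussian density with mean $u_i$ and covariance $\frac18\mathbf I$. Let points arrive in $\mathbf R^d\times(0,\infty)$ according to a Poisson process of unit intensity in space and time. Label vertex $i$ by the first point that falls under the graph of $\varphi_i$, and call the vertices with a common label a *cell*.

Vertices $i$ and $j$ share a cell with probability $\int\min(\varphi_i,\varphi_j)\big/\int\max(\varphi_i,\varphi_j)$. The denominator is at least 1, so

$$\Pr(\text{same cell})\le\int\sqrt{\varphi_i\varphi_j}=K_{ij},\qquad \Pr(\text{different cells})\le\int|\varphi_i-\varphi_j|\le\sqrt8\,|u_i-u_j|.$$

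The last step is Pinsker's inequality.

By (16), the cell containing $i$ has expected size at most $(1+\eta)^2m$. Call a cell *small* if its size is at most $(1+\eta)^3m$. By Markov's inequality, the cell containing $i$ is small with probability at least $\eta/2$.

Repeat the experiment independently on the whole vertex set, and settle each vertex in the first round in which its cell is small. Vertices settled in the same round and the same cell form one set of the partition. These sets obey the size bound.

If $i$ and $j$ end in different sets, then their cells differ in some round up to and including the one in which $i$ is settled. The expected number of these rounds is at most $2/\eta$. Since the rounds are independent, $i$ and $j$ are separated with probability at most $2\sqrt8\,|u_i-u_j|/\eta$. By the Cauchy–Schwarz inequality and (16), the expected cut weight is at most

$$\frac{2\sqrt8}\eta\sqrt{W\mathcal E(\mathbf u)}\le16\,\eta^{-3/2}\sqrt{BW\ln k}.\qquad\square$$

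## REFERENCES

[1] S. Arora, S. Rao, and U. Vazirani, *Expander flows, geometric embeddings and graph partitioning*, J. ACM, 56 (2009), article 5.

[2] D. Banerjee, S. Mahapatra, and K. N. Chaudhury, *Local-minima-preserving continuous relaxation of Ising problems*, arXiv:2606.30333, 2026.

[3] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, *Min-max graph partitioning and small set expansion*, SIAM J. Comput., 43 (2014), pp. 872–904.

[4] A. L. Bertozzi and A. Flenner, *Diffuse interface models on graphs for classification of high dimensional data*, Multiscale Model. Simul., 10 (2012), pp. 1090–1118.

[5] M. Á. Carreira-Perpiñán, *The elastic embedding algorithm for dimensionality reduction*, in Proc. International Conference on Machine Learning, 2010.

[6] T.-H. H. Chan, A. Louis, Z. G. Tang, and C. Zhang, *Spectral properties of hypergraph Laplacian and approximation algorithms*, J. ACM, 65 (2018), article 15.

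[7] S. Guattery and G. L. Miller, *On the quality of spectral separators*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 701–719.

[8] W. W. Hager and J. T. Hungerford, *Continuous quadratic programming formulations of optimization problems on graphs*, European J. Oper. Res., 240 (2015), pp. 328–337.

[9] W. W. Hager and Y. Krylyuk, *Graph partitioning and continuous quadratic programming*, SIAM J. Discrete Math., 12 (1999), pp. 500–523.

[10] M. Hein and T. Bühler, *An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA*, in Advances in Neural Information Processing Systems 23, 2010.

[11] R. Kannan, S. Vempala, and A. Vetta, *On clusterings: Good, bad and spectral*, J. ACM, 51 (2004), pp. 497–515.

[12] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

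[13] R. Krauthgamer, J. Naor, and R. Schwartz, *Partitioning graphs into balanced components*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2009.

[14] A. Louis, P. Raghavendra, and S. Vempala, *The complexity of approximating vertex expansion*, in Proc. IEEE Symposium on Foundations of Computer Science, 2013.

[15] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, in Proc. Conference on Learning Theory, 2017; arXiv:1703.08729.

[16] M. Mihail, *Conductance and convergence of Markov chains: A combinatorial treatment of expanders*, in Proc. IEEE Symposium on Foundations of Computer Science, 1989.

[17] L. Orecchia, S. Sachdeva, and N. K. Vishnoi, *Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator*, in Proc. ACM Symposium on Theory of Computing, 2012.

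[18] P. Raghavendra, D. Steurer, and P. Tetali, *Approximations for the isoperimetric and spectral profile of graphs and related parameters*, in Proc. ACM Symposium on Theory of Computing, 2010.

[19] P. Raghavendra, D. Steurer, and M. Tulsiani, *Reductions between expansion problems*, in Proc. IEEE Conference on Computational Complexity, 2012.

[20] J. Spalding-Jamieson, *Reweighted spectral partitioning works: A simple algorithm for vertex separators in special graph classes*, arXiv:2506.01228, 2025.

[21] D. A. Spielman and S.-H. Teng, *Spectral partitioning works: Planar graphs and finite element meshes*, Linear Algebra Appl., 421 (2007), pp. 284–305.
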